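# The Number of Iterations for Capacity-Approaching LDPC Ensembles: The Exact Constant over the Erasure Channel and the Exponent over Symmetric Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unstructured irregular low-density parity-check ensembles, in the limit of infinite block length, under belief propagation with the flooding schedule. Suppose that an ensemble achieves a fraction $1-\varepsilon$ of the capacity $C\in(0,1)$ of a binary-input memoryless symmetric channel. We prove that reducing the bit entropy to a fraction $q$ of its initial value takes at least
$$\Big(\frac{4(1-C)}{C}\,w-o(1)\Big)\frac1\varepsilon$$
iterations, where $w\in[0,1]$ solves $w(1-\ln w)=1-q$. Nothing is assumed about degree-2 variable nodes. Over the erasure channel, right-regular ensembles attain this constant for every fixed $q\in(0,1)$. This gives the asymptotically optimal form of a bound of Sason and Wiechman. Over every other symmetric channel, the constant cannot be attained. Using a recent construction of Kudekar and Urbanke, we show that $O(\varepsilon^{-1}\ln^5(1/\varepsilon))$ iterations nevertheless suffice for each fixed channel and fixed $q$.

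## 1. Introduction

Low-density parity-check (LDPC) codes can approach capacity under belief propagation (BP). For the binary erasure channel (BEC), this has been known since the work of Luby et al. [2] and Shokrollahi [3]. For general binary-input memoryless symmetric (BMS) channels and uncoupled ensembles, it was proved only recently by Mergen (see the account in [4]). Kudekar and Urbanke [4] then showed that degrees polynomial in the inverse gap to capacity suffice.

The cost of decoding depends on the number of edges and on the number of iterations. Khandekar and McEliece [5] conjectured that at a fraction $1-\varepsilon$ of capacity, the edges per bit grow like $\ln(1/\varepsilon)$ and the iterations like $1/\varepsilon$. The logarithmic lower bound on the edges is due to Sason and Urbanke [6]. A heuristic argument for the number of iterations over general channels appears in [7], and approximate iteration counts for the BEC are optimized numerically in [8, 9].

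The closest rigorous result is that of Sason and Wiechman [1, Theorem 1]. Consider a BEC with erasure probability $p$, and an ensemble with a fraction $L_2$ of degree-2 variable nodes. They showed that reaching a bit erasure probability $P_{\rm b}<pL_2$ requires
$$l\ \ge\ \frac{2}{1-p}\Big(\sqrt{pL_2}-\sqrt{P_{\rm b}}\Big)^2\,\frac1\varepsilon \tag{1}$$
iterations, and they asked for an extension to BMS channels. The bound (1) is void for the capacity-achieving ensembles with $L_2=0$ that are now known [4].

In this paper, the coefficient in (1) is replaced by the best possible one. The new lower bound holds over every BMS channel, and its constant is attained if and only if the channel is a BEC. For the other channels, we give an upper bound that matches it up to logarithmic factors.

Several ingredients are borrowed.

- The combination of an area identity with the Cauchy–Schwarz inequality comes from [1].
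- The potential that replaces the area is that of Kumar et al. [11]. Its total change is used in [4] to bound degrees.
- Fourier analysis of densities, the gap between their first two moments, and the thinning of checks to create slack are also used in [4].
- Our erasure construction perturbs that of [3].
- The preservation of the less-noisy order under the decoding operations is known [12, 13].

The main new steps are a sharp estimate of the potential spent per iteration, and a quantitative proof that density evolution with slack cannot nearly stall.

Section 2 fixes notation, Section 3 states and discusses the results, and Section 4 proves them. Section 5 concludes. Three technical lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1 Symmetric Densities

The following facts can be found in [10, Chapter 4] and [11, Section II]. A BMS channel is identified with the law $\mathsf x$ of its log-likelihood ratio $2\Theta$ given the input $+1$. Put $T=|\tanh\Theta|$. The channel is a mixture of binary symmetric channels (BSCs) with crossover probability $(1-T)/2$, where the receiver knows $T$. It is an erasure channel if $T\in\{0,1\}$ almost surely.

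We write $\Delta_0$ and $\Delta_\infty$ for the useless and perfect channels, and $\circledast$ and $\boxplus$ for the variable-node and check-node operations. With $h_{\rm bin}$ the binary entropy function, define
$$M_k(\mathsf x)=\mathrm E\,T^{2k},\qquad B(\mathsf x)=\mathrm E\sqrt{1-T^2},\qquad H(\mathsf x)=\mathrm E\,h_{\rm bin}\big(\tfrac{1-T}2\big).$$
Then $H\le B\le\sqrt{1-M_1}$, and
$$M_k(\mathsf x\boxplus\mathsf y)=M_k(\mathsf x)M_k(\mathsf y),\qquad B(\mathsf x\circledast\mathsf y)=B(\mathsf x)B(\mathsf y), \tag{2}$$
$$H(\mathsf x\circledast\mathsf y)=\sum_{k\ge1}\gamma_k\big(1-M_k(\mathsf x)\big)\big(1-M_k(\mathsf y)\big),\qquad \gamma_k=\frac1{2k(2k-1)\ln2}. \tag{3}$$
The weights $\gamma_k$ sum to one.

We write $\mathsf x\preceq\mathsf x'$ if $\mathsf x$ is degraded with respect to $\mathsf x'$. In this case $\mathrm E_{\mathsf x}\Psi(T)\ge \mathrm E_{\mathsf x'}\Psi(T)$ for every even concave $\Psi$ on $[-1,1]$. Mixtures and both node operations preserve this order.

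### 2.2 LDPC Ensembles and Density Evolution

Fix a channel $\mathsf c$ of capacity $C\in(0,1)$, and put $p=1-C=H(\mathsf c)$. We consider standard single-edge-type ensembles with positive degrees and finite average degrees. The variable and check degree distributions are $L(x)=\sum L_ix^i$ and $\Gamma(x)=\sum\Gamma_dx^d$ from the node perspective, and $\lambda=L'/L'(1)$ and $\rho=\Gamma'/\Gamma'(1)$ from the edge perspective. The design rate is $R=1-r$, where $r=L'(1)/\Gamma'(1)$.

At infinite block length, flooding BP is described by density evolution (DE). Starting from $\mathsf y_{-1}=\Delta_0$,
$$\mathsf x_t=\mathsf c\circledast\lambda(\mathsf y_{t-1}),\qquad \mathsf y_t=\rho(\mathsf x_t),\qquad h_t=H\big(\mathsf c\circledast L(\mathsf y_t)\big)\qquad(t\ge0). \tag{4}$$
Powers are taken with $\circledast$ in $\lambda$ and $L$, and with $\boxplus$ in $\rho$. Both sequences of densities increase in the order $\preceq$. Over the BEC, the bit entropy $h_t$ is the bit erasure probability.

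## 3. Main Results

**Definition 1.** An ensemble *achieves a fraction $1-\varepsilon$ of capacity* if $R\ge(1-\varepsilon)C$ and $h_t\to0$. For $0<h<p$, let $l(h)$ be the least $l\ge1$ with $h_{l-1}\le h$. Let $l^*(\varepsilon,h)$ be the infimum of $l(h)$ over all such ensembles.

Over the BEC, these are the hypothesis and the iteration count of [1], with $h=P_{\rm b}$.

The function $\phi(z)=z(1-\ln z)$ increases from $0$ to $1$ on $[0,1]$ and satisfies $\phi''\le-1$. Hence
$$\phi(z')-\phi(z)\ge\tfrac12(z'-z)^2\qquad(0\le z\le z'\le1). \tag{5}$$
Define $w(q)=\phi^{-1}(1-q)$, so that $w(0)=1$.

**Theorem 1 [Lower bound over BMS channels].** There is a constant $A$, depending only on $C$, such that for all $0<\varepsilon<1$ and $0<h<p$,
$$l^*(\varepsilon,h)\ \ge\ \frac{4p}{1-p}\left(w(h/p)-\frac{A}{\ln(1/\varepsilon)}\right)\frac1\varepsilon. \tag{6}$$

**Theorem 2 [Tightness over the BEC].** Let the channel be a BEC. Let $h\in(0,p)$ be fixed, or let $h\to0$ with $\ln(1/h)=o(\ln^2(1/\varepsilon))$. Then, as $\varepsilon\to0$,
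$$l^*(\varepsilon,h)=(1+o(1))\,\frac{4p\,w(h/p)}{1-p}\,\frac1\varepsilon .$$
This is attained by right-regular ensembles with check degree $(1+o(1))\ln(1/\varepsilon)/\ln(1/C)$.

This check degree is asymptotically the least possible average check degree, by [6] or by (10) below. Thus the two factors in the decoding cost can be minimized together.

**Corollary 1.** Under the assumptions of Theorem 2, the infimum of $l(h)$ times the number of edges per information bit is
$$(1+o(1))\,\frac{4p^2\,w(h/p)}{C^2\ln(1/C)}\cdot\frac1\varepsilon\ln\frac1\varepsilon .$$

**Discussion 1 [Comparison with the earlier bound].** Put $q=P_{\rm b}/p$. Theorem 1 replaces the factor $2(\sqrt{L_2}-\sqrt q)^2$ in (1) by $4w(q)$. The inequality $\ln\sqrt w\ge1-1/\sqrt w$ gives $w(q)\ge(1-\sqrt q)^2$, so the coefficient grows by a factor of at least two. By (5), $w(q)\ge1-\sqrt{2q}$, so the factor is at least four when $L_2\le\frac12$. The restriction $q<L_2$ disappears. Because of its error term, (6) need not improve on (1) at moderate $\varepsilon$.

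**Discussion 2 [Other decoders].** On a tree, BP computes the exact posterior. By Fano's inequality, any message-passing decoder with bit error probability $P_{\rm e}$ after $l$ flooding iterations satisfies $h_{l-1}\le h_{\rm bin}(P_{\rm e})$. For the ensembles of Definition 1, our lower bounds therefore apply to such decoders with $h=h_{\rm bin}(P_{\rm e})$, whenever this lies in $(0,p)$.

**Theorem 3 [Strictness over other channels].** Suppose that $\mathsf c$ is not an erasure channel, and fix $0<\bar h<p$. There is $\eta>0$ such that, for all sufficiently small $\varepsilon$ and all $0<h\le\bar h$,
$$l^*(\varepsilon,h)\ \ge\ (1+\eta)\,\frac{4p\,w(h/p)}{1-p}\,\frac1\varepsilon .$$

The next theorem turns any convergent ensemble into a rapidly convergent one, at a small cost in rate.

**Theorem 4 [Acceleration by thinning the checks].** Suppose that $\mathsf c$ is not an erasure channel. Let $(\lambda,\rho)$ have all degrees at most $d_{\max}$, and let its DE converge to $\Delta_\infty$. For $0<\eta\le\frac12$, put $\tilde\rho(x)=\rho(\eta+(1-\eta)x)$. Then $(\lambda,\tilde\rho)$ has design rate at least $1-r/(1-\eta)$, its DE converges to $\Delta_\infty$, and for $0<h<p$ it satisfies
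$$l(h)=O\Big(\frac1\eta\ln^5\frac{d_{\max}}{\eta h}\Big).$$
The implied constant depends only on $\mathsf c$.

We combine this with the following case of [4, Theorem 3]. For each BMS channel there is $a>0$ such that, for all small $\delta$, some ensemble has $C-R\le\delta$, all degrees at most $3\delta^{-a}$, and DE converging to $\Delta_\infty$. Taking $\delta=\varepsilon C/2$ and $\eta=\varepsilon C/4$ gives the next statement.

**Corollary 2.** Over every fixed non-erasure BMS channel, $l^*(\varepsilon,h)=O\big(\varepsilon^{-1}\ln^5\frac1{\varepsilon h}\big)$ as $\varepsilon\to0$. Together with Theorems 1 and 2, this gives $l^*(\varepsilon,h)=\varepsilon^{-1+o(1)}$ for every BMS channel with $0<C<1$ and every fixed $h\in(0,p)$.

## 4. Derivation of the Bounds

In Sections 4.1–4.3 we put $\delta=\varepsilon C$ and $\Lambda=\ln(1/\delta)$.

### 4.1 Proof of Theorem 1

Fix an ensemble as in Definition 1. Implied constants here depend only on $C$. We may assume that $\delta$ is small, since otherwise (6) holds with a large $A$.

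Let $k$ and $d$ be independent random integers with laws $(\gamma_k)$ and $(\Gamma_d)$, and let $\mathbb E$ denote their expectation. The sequences
$$u_t=M_k(\mathsf x_t),\qquad s_t=u_t^{d/2}$$
are nondecreasing and lie in $(0,1]$. For $t\ge1$, define the nonnegative quantities
$$\alpha_t=u_t^d-u_{t-1}^d-d\,u_{t-1}^{d-1}(u_t-u_{t-1}),\qquad \pi_t=d\,(u_{t+1}-u_t)(u_t^{d-1}-u_{t-1}^{d-1}).$$
For $t\ge0$ and $v\in[0,1]$, put $\mathsf y_{t,v}=(1-v)\mathsf y_{t-1}+v\mathsf y_t$ and
$$F_{t,i}(v)=H(\mathsf c\circledast\mathsf y_{t,v}^{\circledast i}),\qquad V_t=\sum_iL_i\big[F_{t,i}(1)-F_{t,i}(0)-F_{t,i}'(0)\big].$$
The first lemma plays the role of the area theorem.

**Lemma 1.** We have $V_t\ge0$, and
$$r\,\mathbb Es_0^2+r\sum_{t\ge1}\mathbb E\alpha_t+\sum_{t\ge0}V_t\le r-p\le\delta, \tag{7}$$
$$r\,\mathbb E\,\phi(u_t^{d-1})\ge p-h_t\qquad(t\ge0), \tag{8}$$
$$\sum_iL_i\big[F'_{t,i}(1)-F'_{t,i}(0)\big]=r\,\mathbb E\pi_t\qquad(t\ge1). \tag{9}$$

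*Proof.* By multilinearity and (3),
$$F'_{t,i}(v)=-i\sum_k\gamma_k\big(1-M_k(\mathsf c\circledast\mathsf y_{t,v}^{\circledast(i-1)})\big)\big(M_k(\mathsf y_t)-M_k(\mathsf y_{t-1})\big).$$
This is nondecreasing in $v$, so $V_t\ge0$. For $t\ge0$, equation (2) gives $L'(1)M_k(\mathsf y_t)=r\Gamma'(u_t)$. Evaluating the derivative at $v=0$ and $v=1$ and using (4) gives (9).

Define the potential
$$\Phi(\mathsf x,\mathsf y)=H(\mathsf c\circledast L(\mathsf y))-r+\sum_k\gamma_k\Big[r\,\Gamma(M_k(\mathsf x))+L'(1)\big(1-M_k(\mathsf x)\big)M_k(\mathsf y)\Big].$$
Substitution, together with the formula for $F'_{t,i}(0)$, gives
$$\begin{aligned}
\Phi(\mathsf x_0,\mathsf y_{-1})&=p-r+r\,\mathbb Es_0^2,\\
\Phi(\mathsf x_t,\mathsf y_t)-\Phi(\mathsf x_t,\mathsf y_{t-1})&=V_t,\\
\Phi(\mathsf x_{t+1},\mathsf y_t)-\Phi(\mathsf x_t,\mathsf y_t)&=r\,\mathbb E\alpha_{t+1},\\
\Phi(\mathsf x_t,\mathsf y_t)&=h_t-r+r\,\mathbb E\big[u_t^{d-1}\big(1+(d-1)(1-u_t)\big)\big].
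\end{aligned}$$
The last bracket is at most $\phi(u_t^{d-1})\le1$. Thus $\Phi(\mathsf x_t,\mathsf y_t)\le h_t\to0$, and telescoping gives (7). Telescoping also gives $\Phi(\mathsf x_t,\mathsf y_t)\ge p-r$, which yields (8). ∎

In particular, $p\le r\le p+\delta$. Since $\sum_k\gamma_kM_k(\mathsf c)=C$, Jensen's inequality and (7) give
$$C^{\mathbb Ed}\le\mathbb E\,C^d\le\mathbb Es_0^2\le\delta/p. \tag{10}$$
With $d_0=\Lambda/(2\ln(1/C))$, it follows that $\mathbb P(d<d_0)\le\sqrt\delta/p$ and $\mathbb E[1/d]=O(1/\Lambda)$.

If $h_t\le h$, then (8), Jensen's inequality and (5) give $\mathbb Eu_t^{d-1}\ge w(h/p)-O(\sqrt\delta)$. As $0\le u_t^{d-1}-s_t^2\le1/d$, we obtain
$$\mathbb Es_t^2\ge w(h/p)-O(1/\Lambda)\qquad\text{whenever } h_t\le h. \tag{11}$$

To reach the sharp constant, we must also use the terms $V_t$ in (7). Put $b_t=1-B(\mathsf y_t)$ and $\zeta=\delta^{2/3}$. Call an index $t\ge1$ *slow* if $b_t\le(1+\zeta)b_{t-1}$, and *fast* otherwise.

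**Lemma 2.** $\sum_{t\text{ slow}}\big|V_t-\frac r2\mathbb E\pi_t\big|\le3\zeta^2$.

*Proof.* See Appendix I. ∎

Define $e_t=\frac12(\alpha_t+\alpha_{t+1}+\pi_t\mathbf 1_{\{t\text{ slow}\}})$. By (7) and Lemma 2,
$$p\sum_{t\ge1}\mathbb Ee_t\le\delta+3\delta^{4/3}. \tag{12}$$

**Lemma 3.** If $d\ge2$ and $t\ge1$, then $\alpha_t\ge(s_t-s_{t-1})^2$ and $e_t\ge\frac14(s_{t+1}-s_{t-1})^2$. If $t$ is also slow, then
$$e_t\ge\Big(1-\frac1d\Big)\frac{s_{t-1}}{s_{t+1}}\,(s_{t+1}-s_{t-1})^2.$$

*Proof.* Write $\sigma_t=s_t-s_{t-1}$. By convexity of $u^{d/2}$,
$$\alpha_t-\sigma_t^2=2s_{t-1}\big[\sigma_t-\tfrac d2u_{t-1}^{d/2-1}(u_t-u_{t-1})\big]\ge0.$$
This gives the first two claims.

Now regard $u=s^{2/d}$ and $u^{d-1}=s^{2-2/d}$ as functions of $s\in[s_{t-1},s_{t+1}]$. Their derivatives are at least $\frac2ds_{t+1}^{2/d-1}$ and $(2-\frac2d)s_{t-1}^{1-2/d}$, respectively. The product of these bounds, multiplied by $d$, is at least $4\beta$, where $\beta=(1-\frac1d)s_{t-1}/s_{t+1}$. Since $\alpha_t=d\int_{u_{t-1}}^{u_t}(u^{d-1}-u_{t-1}^{d-1})\,\mathrm du$, we get
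$$\alpha_t\ge2\beta\sigma_t^2,\qquad\alpha_{t+1}\ge2\beta\sigma_{t+1}^2,\qquad\pi_t\ge4\beta\sigma_t\sigma_{t+1}.$$
Adding these inequalities proves the last claim. ∎

The next lemma shows that a typical check sees few fast indices while its state is changing. Put $z_t=M_1(\mathsf x_t)$ and $\psi_t=(1-z_t)\Gamma'(z_t)\in[0,1]$.

**Lemma 4.** The sum of $\psi_t$ over the fast indices $t\le5/\delta$ is $O(\Lambda\delta^{-5/6})$.

*Proof.* See Appendix II. ∎

**Lemma 5.** For integers $0\le m<n\le5/\delta$ with $n-m\ge1/(\delta\Lambda)$,
$$\sum_{t=m+1}^n\mathbb Ee_t\ge\frac4{n-m}\Big(\mathbb E(s_n-s_m)^2-O(1/\Lambda)\Big).$$

*Proof.* Work on the event $\mathcal G=\{k\le\Lambda,\ d\ge d_0\}$, whose complement has probability $O(1/\Lambda)$. Let $\sigma=\sup_{t\ge1}(s_t-s_{t-1})$. Lemma 3 and (7) give $\mathbb E[\sigma^2;\mathcal G]\le\delta/p$.

Let $\mathcal I$ be the interval of indices $t\in(m,n]$ with $s_{t-1}\ge1/\Lambda$ and $s_{t+1}\le1-1/\Lambda$. Put $S=\sum_{t\in\mathcal I}(s_{t+1}-s_{t-1})\in[0,2]$. The same sum over all of $(m,n]$ is at least $2(s_n-s_m)-\sigma$. Each of the two excluded end segments telescopes to at most $2/\Lambda+3\sigma$. Hence $S\ge2(s_n-s_m)-4/\Lambda-7\sigma$, and
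$$\mathbb E[S^2;\mathcal G]\ge4\,\mathbb E(s_n-s_m)^2-O(1/\Lambda).$$

Let $N$ be the number of fast indices in $\mathcal I$. For $t\in\mathcal I$, we have $z_t^{d-1}\ge s_t^2\ge\Lambda^{-2}$ and
$$kd(1-z_t)\ge d(1-u_t)\ge1-s_t^2\ge1/\Lambda.$$
Thus $\mathbf 1_{\{t\in\mathcal I\}}\le\Lambda^4d(1-z_t)z_t^{d-1}$ on $\mathcal G$, and the right side has mean $\Lambda^4\psi_t$. Lemma 4 gives $\mathbb E[N;\mathcal G]=O(\Lambda^5\delta^{-5/6})$.

For $z\ge1$ we have $\min(4,z)\le1+3\ln z$. Lemma 3 therefore gives $e_t\ge(s_{t+1}-s_{t-1})^2/\omega_t$, where $\omega_t=4$ for fast $t$, and $\omega_t=\frac d{d-1}\big(1+3\ln\frac{s_{t+1}}{s_{t-1}}\big)$ for slow $t$. The logarithms telescope, so
$$\sum_{t\in\mathcal I}\omega_t\le n-m+W,\qquad W=\frac{n-m}{d_0-1}+12\ln\Lambda+4N.$$
By the Cauchy–Schwarz inequality,
$$\sum_{t\in\mathcal I}e_t\ge\frac{S^2}{n-m+W}\ge\frac{S^2}{n-m}-\frac{4W}{(n-m)^2}.$$
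Since $\mathbb E[W;\mathcal G]=O((n-m)/\Lambda)$, taking expectations proves the lemma. ∎

To finish, let $l=l(h)$. If $l>4/\delta$, there is nothing to prove. Otherwise apply Lemma 5 with $m=0$ and $n=\max\{l,\lceil1/(\delta\Lambda)\rceil\}$. Together with (10)–(12), it gives
$$n\delta\ge4p\,w(h/p)-O(1/\Lambda).$$
As $(n-l)\delta=O(1/\Lambda)$, this proves (6). ∎

### 4.2 Proof of Theorem 2

Only the upper bound is needed. We design an ensemble in which the square root of the non-erasure probability of a check message grows at a prescribed speed.

**Construction.** Let $\eta\to0$ and $J=\lceil\eta^{-1}\ln(1/\eta)\rceil$. Let $\chi$ be a polynomial such that:

- its degree is at most $\ln(1/\eta)$;
- the absolute values of its coefficients sum to at most $\eta^{-1/4}$;
- $\chi(0)=0$ and $0<\chi\le2$ on $(0,1]$.

Put $I=\int_0^1\chi(y)(1-y)^{-1/2}\,\mathrm dy$. Let $Q(y)=\sum_{j<J}Q_jy^j$ be the truncated Taylor series of $(1-y)^{-1/2}$. The Taylor coefficients decrease and satisfy $Q_j\le(j+1)^{-1/2}$. In particular,
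$$(1-y^J)(1-y)^{-1/2}\le Q(y)\le(1-y)^{-1/2}\qquad(0\le y<1).$$
The polynomial $G=\chi Q=\sum G_jy^j$ has degree at most $2J$. Since $jQ_{j-i}\le\sqrt J+i$, we have $j|G_j|\le2\eta^{-1/4}\sqrt J$. Also $G(1)\le4\sqrt J$. Thus $\eta\max_jj|G_j|\to0$ and $\eta G(1)\to0$.

Take $\rho(x)=x^{d-1}$, where
$$d-1=\Big\lceil\frac{\ln(2J)+2}{\ln(1/C)}\Big\rceil,\qquad\nu=\frac1{d-1}.$$
Write $X(y)=1-(1-y)^\nu=\sum_{j\ge1}a_jy^j$ and $\Pi_j=\prod_{i=1}^j(1-\nu/i)$. Then $a_j=\nu\Pi_{j-1}/j$ and $a_1+\dots+a_j=1-\Pi_j$. For $\nu\le\frac12$ we have $-\ln\Pi_j\le\nu(\ln j+2)$, so $\Pi_{2J}\ge1-p$.

Truncate $X$, reducing the last retained coefficient if necessary, to a polynomial $\tilde X$ with $\tilde X(1)=p+\nu\eta G(1)\in(p,1)$. All terms of degree at most $2J$ are kept in full. Define
$$p\lambda(y)=\tilde X(y)-\nu\eta\,G(y).$$
For $1\le j\le2J$ and small $\eta$, we have $a_j\ge\nu(1-p)/j\ge\nu\eta|G_j|$. Hence $\lambda$ is a degree distribution with $\lambda(0)=0$.

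**Rate.** Since $\int_0^1X=1/d$ and $a_j\le\nu/j$,
$$p\int_0^1\lambda\ge\frac1d-\nu\Big(\eta I+\frac1{2J}\Big).$$
Now use $r=1/(d\int_0^1\lambda)$, $L(y)=\int_0^y\lambda/\int_0^1\lambda$ and $p\lambda(y)\le-\nu\ln(1-y)$. These give
$$C-R\le p\eta\,(I+o(1)),\qquad L(y)\le(1+o(1))\big(1-\phi(1-y)\big). \tag{13}$$

**Speed.** Let $x_t$ and $y_t$ be the erasure probabilities in (4), and put $v_t=\sqrt{1-y_t}=(1-x_t)^{1/(2\nu)}$. We have $x_t=X(y_t)$, so $x_{t+1}=p\lambda(y_t)\le x_t-\nu\eta G(y_t)$. Bernoulli's inequality gives $v_{t+1}\ge v_t(1+\eta G(y_t)/2)$. Therefore
$$v_{t+1}-v_t\ge\frac\eta2\,\chi(y_t)\big(1-e^{-Jv_t^2}\big). \tag{14}$$
It follows that $y_t\to0$. The last factor in (14) is bounded away from zero, because $Jv_0^2=JC^{d-1}\ge C/(2e^2)$. It is $1-o(1)$ once $v_t\ge\eta^{1/4}$.

**Fixed target.** Put $w=w(h/p)$ and fix a small $\tau>0$. By the Weierstrass theorem, applied to $\chi(y)/y$, there is a fixed admissible $\chi$ with $\chi\ge1$ on $[1-w-\tau,1]$ and $I\le2\sqrt{w+2\tau}$. Take $\eta=\delta/(2p\sqrt{w+3\tau})$. By (13), $C-R\le\delta$ for small $\delta$.

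By (14), $v_t$ reaches $\eta^{1/4}$ within $O(\eta^{-3/4})$ iterations. It reaches $\sqrt{w+\tau}$ within $(2+o(1))\sqrt{w+\tau}/\eta$ iterations. At that point (13) gives $h_t=pL(y_t)<h$. Thus $\delta\,l(h)\le4p(w+3\tau)$ for small $\delta$.

**Vanishing target.** Take $N=\lfloor\frac1{10}\ln(1/\eta)\rfloor$. With $y=\sin^2\theta$, define $\chi$ from the Fejér kernel:
$$\chi(y)=1-\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^2=\frac2{N^2}\sum_{i,j=1}^N\sin^2\big((i-j)\theta\big).$$
The polynomial $1-\chi$ has degree $N-1$ and only positive real zeros. Its absolute coefficients therefore sum to its value at $-1$, which is at most $(1+\sqrt2)^{2N}$. So $\chi$ is admissible, and $I\le2$.

The first formula gives $\chi(y)\ge1-1/(N^2y)$. The second, used for $N^2y\le2$, then gives $\chi(y)\ge c_0\min(1,N^2y)$ with an absolute constant $c_0>0$.

Take $\eta=\delta/(2p(1+\tau))$, so that $C-R\le\delta$ for small $\delta$. By (14), $y_t\le1/N$ after $(2+o(1))/\eta$ iterations. From then on, $y_t-y_{t+1}\ge v_{t+1}-v_t$. Hence a further
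$$O\Big(\frac1{\eta N}+\frac{\ln(1/h)}{\eta N^2}\Big)=o(1/\eta)$$
iterations give $h_t\le y_t\le h$. Thus $\delta\,l(h)\le4p(1+\tau)+o(1)$.

In both cases, letting $\tau\to0$ sufficiently slowly completes the proof. ∎

### 4.3 Proof of Theorem 3

Put $\kappa=\frac14(M_1(\mathsf c)-M_2(\mathsf c))>0$. Consider any $\mathsf x=\mathsf c\circledast\mathsf z$, and let $T_1,T_2$ be the values of $T$ for the two factors. With conditional probability $(1+T_1T_2)/2$ the two signs agree, and then
$$T=\frac{T_1+T_2}{1+T_1T_2}\ge T_1,\qquad1-T^2=\frac{(1-T_1^2)(1-T_2^2)}{(1+T_1T_2)^2}.$$
Consequently $M_1(\mathsf x)-M_2(\mathsf x)\ge\kappa(1-M_1(\mathsf z))\ge\kappa(1-M_1(\mathsf x))$. Bernoulli's inequality gives
$$M_2(\mathsf x_t)\le M_1(\mathsf x_t)^{1+\kappa}\qquad(t\ge0). \tag{15}$$

Suppose that the theorem fails. By Theorem 1, there is then a sequence of ensembles and targets with $\delta\to0$, $w(h/p)\to w>0$ and $\delta\,l(h)\to4pw$. Put $m=\lceil l(h)/2\rceil$ and $n=2m$, and use the notation of Section 4.1. Apply Lemma 5 to $(0,m]$ and to $(m,n]$. With (10) and (12), this gives
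$$w+o(1)\ge2\,\mathbb Es_m^2+2\,\mathbb E(s_n-s_m)^2=\mathbb Es_n^2+\mathbb E(s_n-2s_m)^2.$$
By (11), $\mathbb Es_n^2\to w$ and $\mathbb E(s_n-2s_m)^2\to0$.

Let $Z=u_n^{d-1}$, so that $\mathbb E|Z-s_n^2|\to0$. From (8) and $\phi''\le-1$,
$$\phi(w)-o(1)\le\mathbb E\phi(Z)\le\phi(\mathbb EZ)-\tfrac12\operatorname{Var}Z.$$
Hence $\operatorname{Var}Z\to0$, and $s_m\to\sqrt w/2$ in probability.

The events $k=1$ and $k=2$ have fixed positive probabilities and are independent of $d$. We can therefore choose degrees $d$ along the sequence so that both $M_1(\mathsf x_m)^{d/2}$ and $M_2(\mathsf x_m)^{d/2}$ tend to $\sqrt w/2\in(0,1)$. This contradicts (15). ∎

### 4.4 Proof of Theorem 4

The rate bound follows from $\int_0^1\tilde\rho\le(1-\eta)^{-1}\int_0^1\rho$. Let $\mathcal T\mathsf x=\mathsf c\circledast\lambda(\rho(\mathsf x))$ be the original DE map. The new ensemble evolves by
$$\mathsf x_{t+1}=\mathcal T\big((1-\eta)\mathsf x_t+\eta\Delta_\infty\big)\succeq\mathcal T\mathsf x_t,$$
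so its DE converges to $\Delta_\infty$.

For $0<v\le1$, define
$$f_{\mathsf x}(v)=\mathrm E\,\frac{1-T^2}{1-T^2+vT^2}=1-\sum_{k\ge1}v(1-v)^{k-1}M_k(\mathsf x). \tag{16}$$
This function is nonincreasing in $v$, and $f_{\mathsf x}(1)=1-M_1(\mathsf x)$. Moreover, $\mathsf x\preceq\mathsf x'$ implies $f_{\mathsf x}\ge f_{\mathsf x'}$.

Pointwise comparison of these functions is the less-noisy order. We need only the following property:
$$f_{\mathsf x}\ge f_{\mathsf x'}\text{ on }(0,1]\quad\Longrightarrow\quad f_{\mathcal T\mathsf x}\ge f_{\mathcal T\mathsf x'}\text{ on }(0,1]. \tag{17}$$
To verify it, change one input of a node at a time.

At a variable node, let $\mathsf b_v$ be the BSC with $T^2=1-v$. Then $vf_{\mathsf x}(v)=1-M_1(\mathsf x\circledast\mathsf b_v)$. Decomposing $\mathsf z\circledast\mathsf b_v$ into BSCs shows that $vf_{\mathsf x\circledast\mathsf z}(v)$ is an average of values $v'f_{\mathsf x}(v')$, with weights independent of $\mathsf x$.

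At a check node, (2) and (16) give
$$1-f_{\mathsf x\boxplus\mathsf z}(v)=\mathrm E_{\mathsf z}\Big[\frac{vT^2}{v'}\big(1-f_{\mathsf x}(v')\big)\Big],\qquad v'=1-(1-v)T^2.$$
Thus both operations preserve the comparison, and so do mixtures. This proves (17).

Let $D$ be the least integer exceeding both $d_{\max}/(\eta h^2)$ and a sufficiently large constant depending on $\mathsf c$.

**Lemma 6.** There are an integer $m=O(\ln D)$ and a number $v_0\in(0,1)$ with $\ln(1/v_0)=O(\ln^3D)$ such that the following holds. Whenever $f_{\mathsf x_t}(1)\ge1/D$, some $v\in[v_0,1]$ satisfies $f_{\mathsf x_{t+m}}(v)<(1-\eta/2)f_{\mathsf x_t}(v)$.

*Proof.* See Appendix III. ∎

Given such a $v$, choose a power of two $v'\in(v/2,v]$. All moments increase with $t$, so the series in (16) shows that the decrease at $v'$ is at least half the decrease at $v$. Also $f_{\mathsf x_t}(v')\le2f_{\mathsf x_t}(v)$. The relative decrease at $v'$ is therefore at least $\eta/8$.

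Consider the sum of $\ln f_{\mathsf x_t}(v')$ over the $O(\ln^3D)$ powers of two in $[v_0/2,1]$. As long as $f_{\mathsf x_t}(1)\ge1/D$, this sum lies in $[-O(\ln^4D),0]$, and it falls by at least $\eta/8$ every $m$ iterations. Hence $1-M_1(\mathsf x_t)<1/D$ for some $t=O(\eta^{-1}\ln^5D)$. For this $t$,
$$h_t\le H(\mathsf y_t)\le\sqrt{1-M_1(\mathsf y_t)}\le\sqrt{d_{\max}/D}\le h.\qquad∎$$

## 5. Summary and Conclusions

Table 1 collects the results for a fixed target $h$ as $\varepsilon\to0$, with $w=w(h/p)$.

| Channel | Lower bound on $\varepsilon\,l^*$ | Upper bound on $\varepsilon\,l^*$ |
|---|---|---|
| BEC | $4pw/(1-p)-o(1)$ (Theorem 1) | $4pw/(1-p)+o(1)$ (Theorem 2) |
| Any other BMS channel | $(1+\eta)\,4pw/(1-p)$ for some $\eta>0$ (Theorem 3) | $O(\ln^5(1/\varepsilon))$ (Corollary 2) |

*Table 1. The least number of flooding iterations for unstructured LDPC ensembles.*

Among BMS channels of a given capacity, the BEC is thus the unique channel that asymptotically needs the fewest iterations. The exponent conjectured by Khandekar and McEliece is correct for all of them. Only Corollary 2 depends on the construction of [4].

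We have not proved an $O(1/\varepsilon)$ upper bound over non-erasure channels, and the optimal constant there remains unknown. Our results also do not cover other schedules or structured ensembles, such as the repeat-accumulate families treated in [1].

## Appendix I. Proof of Lemma 2

If $\Psi(\tanh\theta)=g(\theta)/\cosh\theta$, then differentiating twice gives
$$\Psi''(\tanh\theta)=\big(g''(\theta)-g(\theta)\big)\cosh^3\theta. \tag{I.1}$$
For a symmetric density $\mathsf z$, put
$$\hat{\mathsf z}(\xi)=\mathrm E\,e^{(\mathrm i\xi-1)\Theta}=\mathrm E\,\frac{\cos\xi\Theta}{\cosh\Theta},$$
where $\Theta=\infty$ contributes zero. This transform is multiplicative under $\circledast$, and $|\hat{\mathsf z}|\le B(\mathsf z)$.

For $g=1+\xi^2\pm\cos\xi\theta$, equation (I.1) shows that $\Psi$ is concave. Since $\mathsf y_{t-1}\preceq\mathsf y_t$, it follows that
$$|\hat{\mathsf y}_t(\xi)-\hat{\mathsf y}_{t-1}(\xi)|\le(1+\xi^2)(b_t-b_{t-1}). \tag{I.2}$$

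For $\Psi(T)=h_{\rm bin}((1-T)/2)$, the function $g$ is the unique bounded solution of $g-g''=1/(\ln2\cdot\cosh\theta)$. The probability measure $\mu(\mathrm d\xi)=\mathrm d\xi/(2\cosh(\pi\xi/2))$ has characteristic function $1/\cosh\theta$. Therefore
$$H(\mathsf z)=\frac1{\ln2}\int\frac{\hat{\mathsf z}(\xi)}{1+\xi^2}\,\mu(\mathrm d\xi).$$
The second and fourth moments of $\mu$ are $1$ and $5$, so $\int(1+\xi^2)^2\,\mathrm d\mu=8$. Differentiating three times, and using (I.2) and $8/\ln2<12$, gives
$$|F'''_{t,i}(v)|\le12\,i(i-1)(i-2)\,B(\mathsf y_{t,v})^{i-3}(b_t-b_{t-1})^3$$
for $i\ge3$. For $i\le2$, the third derivative vanishes.

Write $F=F_{t,i}$. The error formula for the trapezoidal rule is
$$\tfrac12\big[F'(1)-F'(0)\big]-\big[F(1)-F(0)-F'(0)\big]=\int_0^1\frac{v(1-v)}2F'''(v)\,\mathrm dv.$$
Substitute $\beta=B(\mathsf y_{t,v})$. For slow $t$, we have $b_t-b_{t-1}\le\zeta(1-\beta)$, so the absolute error is at most
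$$\frac32\zeta^2\int_{1-b_t}^{1-b_{t-1}}i(i-1)(i-2)\beta^{i-3}(1-\beta)^2\,\mathrm d\beta.$$
These intervals do not overlap, and the integral over $[0,1]$ equals $2$. Sum over slow $t$, average with the weights $L_i$, and use (9). ∎

## Appendix II. Proof of Lemma 4

Put $\vartheta=\delta^{1/6}$. The indices $t\le5/\delta$ with $\psi_t<\vartheta$ contribute $O(\delta^{-5/6})$.

Divide the indices with $\psi_t\ge\vartheta$ into consecutive groups. A group starts at the first unused index $a$, and contains the subsequent indices with $\Gamma'(z_t)\le(2/\vartheta)\Gamma'(z_a)$. If the next group starts at $a'$, then
$$1-z_{a'}\le\frac1{\Gamma'(z_{a'})}<\frac{\vartheta}{2\Gamma'(z_a)}\le\frac{1-z_a}2.$$
By convexity, $\Gamma(z_{a'})-\Gamma(z_a)\ge\psi_a/2\ge\vartheta/2$. So there are at most $1+2/\vartheta$ groups.

We have $\frac12M_1(\mathsf y_t)\le b_t\le M_1(\mathsf y_t)=\Gamma'(z_t)/\Gamma'(1)$. Thus $b_t\le(4/\vartheta)b_a$ throughout a group, and the group contains at most $1+\ln(4/\vartheta)/\ln(1+\zeta)$ fast indices. Since $\psi_t\le1$, the fast indices in all groups contribute $O(\Lambda/(\vartheta\zeta))=O(\Lambda\delta^{-5/6})$. ∎

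## Appendix III. Proof of Lemma 6

If DE nearly stalled for every $v\in(0,1]$, then (17) would contradict the convergence of the original ensemble. The task is to dispense with $v<v_0$, that is, with extremely reliable messages. We begin with two tools.

**Chernoff functionals.** For $0<\theta\le\frac12$, with $q=(1-T)/2$, put
$$B_\theta(\mathsf x)=\mathrm E\,e^{-2\theta\Theta}=\mathrm E\,\frac{\cosh((1-2\theta)\Theta)}{\cosh\Theta}=\mathrm E\big[q^\theta(1-q)^{1-\theta}+q^{1-\theta}(1-q)^\theta\big].$$
This functional is multiplicative under $\circledast$ and nonincreasing in $\theta$, with $B_{1/2}=B$. Since $\mathsf c$ is not an erasure channel, $\kappa=\ln(B_{1/4}(\mathsf c)/B(\mathsf c))$ is positive.

By (I.1), the second derivative of the kernel in $T$ has nonpositive Taylor coefficients. Therefore
$$B_\theta=1-\sum_k\beta_k^\theta M_k,\qquad\beta_k^\theta\ge0,\qquad\sum_k\beta_k^\theta=1,\qquad\sum_{k>K}\beta_k^\theta\le3K^{-\theta}. \tag{III.1}$$
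For the tail bound, evaluate the kernel at $T=1-1/K$. There it is at most $2K^{-\theta}$, and at least $1-e^{-2}$ times the tail.

**Continuity on a finite tree.** Suppose that some BSC components of an input density, each with crossover probability at most $\sigma$, are made perfect. Any variable or check message within $m$ iterations is computed on a tree with at most $D^{2m}$ input leaves. Keep the component labels and suppress the affected flips. This changes the joint law of the root bit and the observations by at most $\epsilon=D^{2m}\sigma$ in total variation.

The two posterior-mean functions then differ by at most $4\epsilon$ in mean. Coupling the observations gives $\mathrm E|T-T'|\le5\epsilon$. So, for the two resulting message densities,
$$|M_k-M_k'|\le10k\epsilon,\qquad|B_\theta-B_\theta'|\le4(3\epsilon)^\theta. \tag{III.2}$$
The second bound holds because the kernel changes by at most $4|q-q'|^\theta$.

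**Three trajectories.** Set
$$m=\lceil20\kappa^{-1}\ln D\rceil,\qquad\theta=1/m,\qquad K=D^{3m^2+10m},\qquad v_0=K^{-4}D^{-3}.$$
Both $D$ and $m$ may be assumed large. Define three densities:

- $\mathsf z=(1-\eta)\mathsf x_t+\eta\Delta_\infty$;
- $\bar{\mathsf z}$, obtained from $\mathsf z$ by replacing perfect mass $D^{-3}$ with a BSC of crossover probability $D^{-10m}$;
- $\mathsf z'$, obtained from $\bar{\mathsf z}$ by making all components with $q\le K^{-4}$ perfect.

Write $\mathsf z_j=\mathcal T^j\mathsf z$, and define $\bar{\mathsf z}_j$ and $\mathsf z_j'$ likewise. Then $\bar{\mathsf z}_j\preceq\mathsf z_j$, $\bar{\mathsf z}_j\preceq\mathsf z'_j$ and $\bar{\mathsf z}_m\preceq\mathsf x_{t+m}$.

**Step 1: a product of slopes is small.** Put
$$g_j=B(\mathsf c)\,\lambda'\big(B(\rho(\mathsf z_j))\big)\,\rho'\big(M_K(\bar{\mathsf z}_j)\big),\qquad a_j=B_\theta(\bar{\mathsf z}_j)-B_\theta(\mathsf z_j).$$
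Use (III.1), the convexity of $\rho$, and $M_k\ge M_K$ for $k\le K$. They give
$$B_\theta(\rho(\bar{\mathsf z}_j))-B_\theta(\rho(\mathsf z_j))\ge\rho'\big(M_K(\bar{\mathsf z}_j)\big)(a_j-3K^{-\theta}).$$
The left side is nonnegative. The convexity of $\lambda$, together with $B_\theta\ge B$ and $B_\theta(\mathsf c)\ge e^\kappa B(\mathsf c)$, now yields $a_{j+1}\ge e^\kappa g_j(a_j-3K^{-\theta})$. As $e^\kappa g_j\le D^2$, iterating gives
$$e^{\kappa m}a_0\prod_{j<m}g_j\le a_m+3mD^{2m}K^{-\theta}.$$
Here $a_0\ge D^{-13}/2$, and $a_m\le6D^{-8}$ by (III.2). The last term is at most $D^{-8}$. Hence
$$\prod_{j<m}g_j\le14D^{-15}. \tag{III.3}$$

**Step 2: the effect of the most reliable messages decays.** Put $a_j'=B(\bar{\mathsf z}_j)-B(\mathsf z_j')$, so that $a_0'\le2K^{-2}$. By (III.2), for $k\le K$ the moments $M_k$ of $\bar{\mathsf z}_j$ and $\mathsf z_j'$ differ by at most $\epsilon'=10D^{2m}K^{-3}$.

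Split the series (III.1) for $B$ at $k=K$. Bound the slope of $\rho$ by $D$ for $k\le K$, and by $\rho'(M_K(\mathsf z'_j))$ for $k>K$. With the convexity of $\lambda$, this gives
$$a'_{j+1}\le g_j'a_j'+D^2\epsilon',\qquad g_j'=B(\mathsf c)\,\lambda'\big(B(\rho(\bar{\mathsf z}_j))\big)\,\rho'\big(M_K(\mathsf z'_j)\big)\le D^2.$$
Since $\lambda'',\rho''\le D^2$, the bounds (III.2) give $|g_j'-g_j|\le8D^{3-4m}$. The two products of slopes thus differ by at most $8mD^{3-2m}\le D^{-15}$. By (III.3),
$$a_m'\le30D^{-15}K^{-2}+mD^{2m}\epsilon'\le D^{-14}K^{-2}.$$

The binomial series gives $\beta_k^{1/2}\ge\frac14k^{-3/2}$, and hence $v(1-v)^{k-1}\le5v^{-1/2}\beta_k^{1/2}$. By (16),
$$f_{\bar{\mathsf z}_m}(v)-f_{\mathsf z_m'}(v)\le5v_0^{-1/2}a_m'\le D^{-3}\qquad(v_0\le v\le1). \tag{III.4}$$

**Step 3: the contradiction.** Suppose that $f_{\mathsf x_t}(1)\ge1/D$, but that $f_{\mathsf x_{t+m}}\ge(1-\eta/2)f_{\mathsf x_t}$ throughout $[v_0,1]$. We have $\eta f_{\mathsf x_t}\ge D^{-2}$ and $f_{\mathsf z'}\le(1-\eta)f_{\mathsf x_t}+D^{-3}$. By (III.4), on $[v_0,1]$,
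$$f_{\mathsf z_m'}\ge f_{\mathsf x_{t+m}}-D^{-3}\ge f_{\mathsf z'}+\tfrac12D^{-2}-2D^{-3}\ge f_{\mathsf z'}+D^{-3}.$$
Every non-perfect component of $\mathsf z'$ has $1-T^2\ge K^{-4}$. For $v<v_0$, the first formula in (16) therefore gives
$$f_{\mathsf z'}(v)\le f_{\mathsf z'}(v_0)+D^{-3}\le f_{\mathsf z_m'}(v_0)\le f_{\mathsf z_m'}(v).$$
Thus $f_{\mathcal T^m\mathsf z'}\ge f_{\mathsf z'}$ on all of $(0,1]$. Since $f_{\Delta_0}=1$, induction with (17) gives, for every $j$,
$$f_{\mathcal T^{jm}\Delta_0}(1)\ge f_{\mathsf z'}(1)\ge\frac1{2D}-4K^{-4}>0.$$
But $\mathcal T\Delta_0\succeq\mathsf c$ and the original DE converges to $\Delta_\infty$, so the left side tends to zero. This contradiction proves the lemma. ∎
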